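# The Specialization Transition in Bayes-Optimal Learning of Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics predicts that the Bayes-optimal error for learning a wide two-layer network stays on a plateau until the sample size is proportional to the parameter count, and then drops abruptly. When the width is proportional to the input dimension, the error at this sample size has been determined rigorously only for quadratic activations, whose neurons are not identifiable. We determine the limiting mutual information and prediction error for every activation with a finite Gaussian fourth moment, at all polynomial widths except certain critical ones that depend on the activation. This proves the conjectured formula for proportional width when the second Hermite coefficient vanishes, as it does for tanh. The result also covers superlinear widths, unequal output weights, and infinite-width Dirichlet process networks.

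**Keywords:** Information Theory · Neural Networks · Phase Transitions

## 1 Introduction

Suppose that data are generated by a network with $d$ inputs and $k$ hidden neurons. With few samples, a learner can fit only a low-degree polynomial approximation of the network. With many, it can identify the neurons. The passage between these regimes is called *specialization*, and it is a basic model of the onset of feature learning.

Schwarze (1993) predicted that in large committee machines this passage is discontinuous and occurs at sample size $n\asymp kd$. His calculation takes $d\to\infty$ before $k\to\infty$. For $k\asymp d$, Barbier et al. (2025) used the replica method to predict the entire learning curve. Nguyen and Barbier (2026) studied neurons of unequal strength by a heuristic leave-one-out argument.

Rigorous results cover three other settings. For fixed width, there are formulas of Barbier et al. (2019) and Aubin et al. (2018). For $n\asymp k\asymp d$, the network is equivalent to a noisy linear model, as predicted by Cui et al. (2023) and proved by Camilli et al. (2025). For $k\asymp d$ and $n\asymp d^2$, Maillard et al. (2024) and Xu et al. (2025) solved the quadratic activation, where the problem is one of matrix estimation. To our knowledge, the specialization transition has not been established at proportional or larger width.

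We establish it here. Consider the network $F(x)=k^{-1/2}\sum_{j\le k}\sigma(w_j\cdot x)$, observed with noise variance $\Delta$ at $n=\alpha kd$ inputs. We show that the information in the data $D_n$ satisfies
$$\frac{2\,\mathbb I(F;D_n)}{kd}\ \longrightarrow\ \min_{0\le q<1}\left\{-q-\ln(1-q)+\alpha\ln\left(1+\frac{g(1)-g(q)}{\Delta}\right)\right\}.$$
Here $g$ is the part of the kernel of $\sigma$ formed by the Hermite degrees $\ell$ with $d^\ell\gg kd$. If $k\asymp d$ and $\sigma$ has no second Hermite component, this is the prediction of Barbier et al. (2025) for Gaussian weights. We also show that the prediction error converges to $g(1)-g(q)$ at the minimizer, wherever the minimizer is unique.

The proof has three steps. We first replace the network by a simpler surrogate. Jeon and Van Roy (2024) bound learning error by the information in a surrogate plus its distortion, and we use a two-sided comparison of this kind. Next, we reduce learning to denoising the network in Gaussian noise. This step combines the one-measurement analysis of Reeves and Pfister (2019) with the Hamilton–Jacobi method of Mourrat (2021). Xu et al. (2025) prove a related reduction for matrices. Finally, we show that the denoising problem splits into one problem per neuron, even when $k\gg d$. Barbier, Ko and Rahman (2024) obtain such a splitting for matrices of slowly growing rank.

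Our main contributions are the exact learning curve and the splitting argument behind it. The analysis excludes widths $k\asymp d^{\ell-1}$ for which $\sigma$ has a nonzero Hermite coefficient of degree $\ell$. For example, it covers ReLU when $1\ll k\ll d$ or $d\ll k\ll d^3$, but not when $k\asymp d$. It also assumes Gaussian inputs and noise, and places no limit on computation.

## 2 A Framework for Regression

### 2.1 Notation

We write $\mathbb I$ for mutual information in nats. Functions on $\mathbb R^d$ carry the inner product of $L^2(\mathcal N(0,I_d))$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, so that for unit vectors $w,w'$,
$$\mathbb E\,h_\ell(w\cdot x)\,h_{\ell'}(w'\cdot x)=\mathbf 1_{\ell=\ell'}\,(w\cdot w')^\ell .$$
Limits are taken as $d\to\infty$ unless stated otherwise. The letter $K$ denotes constants that do not depend on $d$.

### 2.2 Data

Let $F$ be a random function with a known prior. The learner observes $D_n=(x_i,y_i)_{i\le n}$, where
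$$x_i\sim\mathcal N(0,I_d),\qquad y_i=F(x_i)+\sqrt\Delta\,z_i,\qquad z_i\sim\mathcal N(0,1).$$
The function, inputs and noises are independent, and $\Delta>0$ is fixed.

### 2.3 Information and Error

We study
$$I_n=\mathbb I(F;D_n),\qquad \mathcal E_n=\mathbb E\,\big\|F-\mathbb E[F\mid D_n]\big\|^2 .$$
The first is the least achievable cumulative excess log-loss. The second is the least achievable excess squared error at a fresh input. The increments of $I_n$ are nonincreasing, because the samples are exchangeable and conditioning reduces entropy. Since the Gaussian maximizes entropy at a given variance,
$$2(I_{n+1}-I_n)\le\ln(1+\mathcal E_n/\Delta).\tag{1}$$

## 3 Information of Surrogates and Side Channels

This section gives two general tools. All proofs are in the appendix.

### 3.1 A Surrogate

For a random vector $A\in\mathbb R^n$, let $\mathsf I(A)=\mathbb I(A;A+\xi)$, where $\xi$ is independent standard Gaussian noise.

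**Lemma 3.1 (surrogate comparison).** *Let $A=\tilde A+U+V$, where all vectors are square integrable and $U$ lies in a fixed subspace of dimension $m$. For all $\delta\in(0,1/2)$,*
$$2\,|\mathsf I(A)-\mathsf I(\tilde A)|\le n\ln\frac1{1-2\delta}+m\ln\left(1+\frac{\mathbb E\|U\|^2}{\delta m}\right)+\frac{\mathbb E\|V\|^2}{\delta}.$$

A component can therefore be discarded if it has low dimension or low energy, however it depends on the rest of the signal. Polyanskiy and Wu (2016) give related continuity bounds.

### 3.2 From Denoising to Learning

For each $d$, let $\theta$ be a bounded random vector in a finite-dimensional Hilbert space. Suppose that $\mathbb E\|\theta\|^2\to\rho$, and let $N=N_d\to\infty$. Let $(O_t)_{t\ge0}$ be observations of $\theta$, with likelihoods proportional to $L_t$. We add the side channel $Y_s=sN\theta+B_{sN}$, where $B$ is an independent standard Brownian motion. Define
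$$J_d(t,s)=\frac2N\,\mathbb I(\theta;O_t,Y_s),\qquad Z_{t,s}=\int L_t(\theta')\,e^{\langle\theta',Y_s\rangle-sN\|\theta'\|^2/2}\,\mathbb P(d\theta').$$
The *overlap* at $(t,s)$ is the inner product of two independent draws from the posterior given $(O_t,Y_s)$.

**Theorem 3.2 (denoising determines learning).** *Let $H:[0,\rho]\to[0,\infty)$ be concave, nondecreasing and continuously differentiable. Suppose that the following hold for all $t,s\ge0$.*

1. *There are measurable functions $0\le\iota_d\le K$ with $\big|J_d(t,s)-J_d(0,s)-\int_0^t\iota_d(t',s)\,dt'\big|\le K/N$.*
2. *$\operatorname{Var}(\ln Z_{t,s})=o(N^2)$.*
3. *Along any subsequence on which the overlap at $(t,s)$ converges in probability to a constant $\rho-M\in[0,\rho]$, we have $\iota_d(t,s)\to H(M)$.*
4. *$J_d(0,s)\to\inf_q\{C(q)+sM(q)\}$, for a fixed family of pairs $C(q)\ge0$ and $M(q)\in[0,\rho]$.*

*Then, for all $t,s\ge0$,*
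$$J_d(t,s)\to\inf_q\{C(q)+sM(q)+tH(M(q))\}.$$

## 4 Wide Two-Layer Networks

### 4.1 Data Generating Process

Fix an activation $\sigma=\sum_\ell\mu_\ell h_\ell$ with $\mathbb E\,\sigma(z)^4<\infty$ for $z\sim\mathcal N(0,1)$. Let
$$F(x)=\sum_{j}a_j\,\sigma(w_j\cdot x),$$
where the unknown $w_j$ are independent and uniform on the unit sphere. For now, the output weights $a_j\ne0$ are deterministic. There may be infinitely many, provided that $\sum_j|a_j|<\infty$. We make two assumptions involving a width parameter $k=k_d\to\infty$.

**(A1)** The measures $\nu_d=\sum_ja_j^2\,\delta_{ka_j^2}$ converge weakly to a probability measure $\nu$ on $(0,\infty)$.

**(A2)** There is an integer $p\ge2$ such that $k=o(d^{p-1})$, and $d^{\ell-1}=o(k)$ for every $1\le\ell<p$ with $\mu_\ell\neq0$.

For $k$ neurons with weights $\pm k^{-1/2}$, (A1) holds with $\nu=\delta_1$. For $k\asymp d^\kappa$ with $\kappa>0$, (A2) holds unless $\kappa$ is an integer and $\mu_{\kappa+1}\ne0$. In particular, it holds with $p=3$ when $k\asymp d$ and $\sigma$ is odd.

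### 4.2 Limiting Information and Error

Let
$$g(q)=\sum_{\ell\ge p}\mu_\ell^2q^\ell,\qquad c(q)=-q-\ln(1-q).$$
A *profile* is a Borel function $q:(0,\infty)\to[0,1)$. Informally, $q(b)$ measures how well the neurons with $ka_j^2=b$ have been learned. The cost and distortion of a profile are
$$C(q)=\int\frac{c(q(b))}{b}\,\nu(db),\qquad M(q)=\int\big(g(1)-g(q(b))\big)\,\nu(db).$$
Define the concave function
$$\Phi(\alpha)=\inf_q\left\{C(q)+\alpha\ln\left(1+\frac{M(q)}\Delta\right)\right\}.$$

**Theorem 4.1 (Bayes-optimal learning curve).** *Assume (A1) and (A2), fix $\alpha>0$, and let $n=\lfloor\alpha kd\rfloor$. The infimum defining $\Phi(\alpha)$ is attained, and*
$$\frac{2I_n}{kd}\to\Phi(\alpha).$$
*If $\Phi$ is differentiable at $\alpha$, which excludes at most countably many values, then all minimizers have the same distortion $\mathcal E(\alpha)$, and*
$$\mathcal E_n\to\mathcal E(\alpha).$$

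The formula can be evaluated by scalar minimizations. Define the single-neuron function
$$f(\lambda)=\min_{0\le q<1}\{c(q)+\lambda(g(1)-g(q))\}.$$
Since $\ln(1+M/\Delta)=\min_{u>0}\{uM+\Delta u-1-\ln(\Delta u)\}$, exchanging the two minimizations gives
$$\Phi(\alpha)=\min_{u>0}\left\{\alpha\big(\Delta u-1-\ln(\Delta u)\big)+\int\frac{f(\alpha ub)}b\,\nu(db)\right\}.\tag{2}$$
At the optimum, $u=1/(\Delta+\mathcal E(\alpha))$. Thus each neuron contributes as if it were alone, with the unlearned part of the network added to the noise.

### 4.3 Resulting Transition

**Corollary 4.2 (specialization threshold).** *Assume (A1) and (A2) with $\nu=\delta_1$ and $g(1)>0$, and let $n=\lfloor\alpha kd\rfloor$. Define*
$$\alpha_c=\inf_{0<q<1}\ \frac{-q-\ln(1-q)}{\ln\big(\Delta+g(1)\big)-\ln\big(\Delta+g(1)-g(q)\big)}.$$
*Then $0<\alpha_c<\infty$, and $\mathcal E_n\to g(1)$ for all $0<\alpha<\alpha_c$. If $p\ge3$, the infimum is attained at some $q_c\in(0,1)$, and for all $\alpha>\alpha_c$,*
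$$\limsup\mathcal E_n\le g(1)-g(q_c)<g(1).$$

Below the threshold, no learner asymptotically improves on knowing the prior mean and the components of degree less than $p$. For $p\geq3$, the error jumps at the threshold.

### 4.4 Other Priors

**Corollary 4.3.** *Under (A2), the conclusions of Theorem 4.1 also hold in each of the following settings.*

1. *(A1) holds, $\sigma$ is Lipschitz, and $w_j\sim\mathcal N(0,I_d/d)$.*
2. *The output weights are random, unknown, and independent of the $w_j$. Their signs are independent and uniform given their magnitudes, $\nu_d\to\nu$ in probability, and $\mathbb E(\sum_ja_j^2)^2\le K$.*

The second setting includes the infinite-width prior of Jeon and Van Roy (2024), here observed with Gaussian noise. In that prior, $a_j=\pm\sqrt{k+1}\,\pi_j$, where the $\pi_j$ are the weights of a Dirichlet process with concentration $k$. The limit $\nu$ is the law of the square of a $\mathrm{Gamma}(2,1)$ variable.

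## 5 Conclusion

Away from critical widths, the Bayes-optimal learning curve of a wide two-layer network is determined by a single-neuron problem and one effective noise level. At a critical width, one Hermite component has dimension comparable to the parameter count. Our arguments can neither discard that component nor split it among the neurons, and this case remains open. We also do not address which parts of the learning curve efficient algorithms can reach.

## References

- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*.
- J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk (2025). Statistical mechanics of extensive-width Bayesian neural networks near interpolation. Preprint.
- J. Barbier, J. Ko, A. Rahman (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. Preprint.
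- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- F. Camilli, D. Tieplova, E. Bergamin, J. Barbier (2025). Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. *COLT*.
- H. Cui, F. Krzakala, L. Zdeborová (2023). Bayes-optimal learning of deep random networks of extensive-width. *ICML*.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- A. Jagannath, P. Lopatto, L. Miolane (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*
- H. J. Jeon, B. Van Roy (2024). Information-theoretic foundations for neural scaling laws. arXiv:2407.01456.
- T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová (2017). Statistical and computational phase transitions in spiked tensor estimation. *ISIT*.
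- A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*.
- J.-C. Mourrat (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. Henri Lebesgue*.
- M.-T. Nguyen, J. Barbier (2026). Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.
- I. Nourdin, G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.
- Y. Polyanskiy, Y. Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*.
- G. Reeves, H. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*.
- H. Schwarze (1993). Learning a rule in a multilayer neural network. *J. Phys. A*.
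- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. *COLT*.

## Appendix A. Proofs

Besides standard concentration inequalities, we use two published results.

**I-MMSE identity** (Guo et al., 2005). If $A$ is square integrable and $\xi$ is standard Gaussian and independent of $(A,O)$, then
$$2\,\frac{d}{d\lambda}\,\mathbb I(A;\sqrt\lambda A+\xi\mid O)=\mathbb E\big\|A-\mathbb E[A\mid O,\sqrt\lambda A+\xi]\big\|^2 .$$

**Fourth moment theorem** (Nualart–Peccati and Peccati–Tudor; see Nourdin and Peccati, 2012, Sections 5.2 and 6.2). If $X$ belongs to a Wiener chaos of fixed order, then its fourth cumulant $\mathbb EX^4-3(\mathbb EX^2)^2$ is nonnegative. Consider a sequence of vectors of fixed length whose coordinates belong to chaoses of fixed orders. If the covariance matrices converge and each fourth cumulant tends to zero, then the vectors converge in law to a centered Gaussian vector with the limiting covariance.

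### A.1 Proofs of the General Results

**Proof of Lemma 3.1.** Write $\xi=\xi_0+\xi_1+\xi_2$, with independent Gaussian terms of coordinate variances $1-2\delta$, $\delta$ and $\delta$. Then
$$\begin{aligned}
2\,\mathsf I(A)&\overset{(a)}\le2\,\mathbb I(\tilde A;\tilde A+\xi_0)+2\,\mathbb I(U;U+\xi_1)+2\,\mathbb I(V;V+\xi_2)\\
&\overset{(b)}\le2\,\mathsf I(\tilde A)+n\ln\frac1{1-2\delta}+m\ln\left(1+\frac{\mathbb E\|U\|^2}{\delta m}\right)+\frac{\mathbb E\|V\|^2}\delta .
\end{aligned}$$
Here $(a)$ uses data processing and subadditivity of information over independent channels. For $(b)$, the differential entropy of $\tilde A+\xi_0$ is at most that of $\tilde A+\xi$, and the other terms are bounded by Gaussian channel capacity. Exchanging $A$ and $\tilde A$ gives the reverse inequality. ∎

**Proof of Theorem 3.2.** Fix $t$, and let $\hat\theta_s$ and $\Sigma_s$ be the posterior mean and covariance. We can write $dY_s=N\hat\theta_s\,ds+\sqrt N\,d\beta_s$, where the innovation $\beta$ is a standard Brownian motion. Itô's formula gives
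$$d\hat\theta_s=\sqrt N\,\Sigma_s\,d\beta_s,\qquad d\ln Z_{t,s}=\tfrac N2\|\hat\theta_s\|^2ds+\sqrt N\langle\hat\theta_s,d\beta_s\rangle.\tag{3}$$
By (3) and the I-MMSE identity,
$$\partial_sJ_d=\mathbb E\|\theta\|^2-\mathbb E\|\hat\theta_s\|^2,\qquad\partial_s^2J_d=-N\,\mathbb E\|\Sigma_s\|_{\rm HS}^2.\tag{4}$$

*Compactness.* By (4) and conditions 1 and 4, every subsequence has a further subsequence on which $J_d$ converges pointwise to a Lipschitz function $J$. This limit is concave in $s$, with $0\le\partial_sJ\le\rho$. Also, $\int_0^\infty\mathbb E\|\Sigma_s\|_{\rm HS}^2\,ds\le K/N$ for all $t$. Passing to a further subsequence, we may assume that $\mathbb E\|\Sigma_s\|_{\rm HS}^2\to0$ for almost every $(t,s)$.

*The overlap concentrates.* Fix such a point with $s>0$ at which $M=\partial_sJ(t,s)$ exists. By concavity, $\partial_sJ_d(t,s)\to M$. For fixed $\epsilon>0$, equation (3) and condition 2 imply that
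$$\operatorname{Var}\left(\frac1\epsilon\int_s^{s+\epsilon}\|\hat\theta_u\|^2du\right)\to0 .$$
Since $\hat\theta$ is a martingale, (4) gives
$$\frac1\epsilon\int_s^{s+\epsilon}\mathbb E\|\hat\theta_u-\hat\theta_s\|^2du\ \to\ M-\frac{J(t,s+\epsilon)-J(t,s)}\epsilon .$$
The right side vanishes as $\epsilon\to0$. By Cauchy–Schwarz, the last two displays imply that $\|\hat\theta_s\|^2\to\rho-M$ in $L^1$.

Given the observations, the overlap has mean $\|\hat\theta_s\|^2$ and variance $\|\Sigma_s\|_{\rm HS}^2+2\langle\hat\theta_s,\Sigma_s\hat\theta_s\rangle$. It therefore converges in probability to $\rho-M$. Conditions 1 and 3 and bounded convergence now yield
$$\partial_tJ=H(\partial_sJ)\quad\text{almost everywhere.}\tag{5}$$

*Uniqueness.* Let $J^*$ be the claimed limit. It is Lipschitz and concave, with $0\le\partial_sJ^*\le\rho$. At any point, choose a minimizing sequence along which $M(q)$ converges, say to $M$. Then $(H(M),M)$ is a supergradient of $J^*$ at that point. Hence $J^*$ also satisfies (5).

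We finish with the classical uniqueness argument, as in Mourrat (2021). The function $v=(J-J^*)^2$ satisfies $\partial_tv=\gamma\,\partial_sv$ almost everywhere, where
$$\gamma=\int_0^1H'\big(r\,\partial_sJ+(1-r)\,\partial_sJ^*\big)\,dr$$
is defined using right derivatives. By concavity, $\gamma$ is nondecreasing in $s$ and takes values in $[0,\Lambda]$, where $\Lambda=H'(0)$. For $S>\Lambda t$, integration by parts gives, for almost every $t$,
$$\frac d{dt}\int_0^{S-\Lambda t}v\,ds=\int_0^{S-\Lambda t}\gamma\,\partial_sv\,ds-\Lambda\,v(t,S-\Lambda t)\le0 .$$
Condition 4 says that $v(0,\cdot)=0$. Thus $v=0$, and every subsequential limit equals $J^*$. ∎

### A.2 Denoising a Reduced Network

In this subsection and the next, we consider a *reduced network*. Its activation is a polynomial $\sigma=\sum_{\ell=p}^L\mu_\ell h_\ell$, and all the numbers $b_j=ka_j^2$ lie in a fixed compact subset of $(0,\infty)$. It therefore has $m=O(k)=o(d^{p-1})$ neurons. We allow the limit $\nu$ to have total mass $|\nu|\le1$.

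Let $\psi(w)$ be the function $x\mapsto\sigma(w\cdot x)$, regarded as a vector in the space of polynomials of degree at most $L$. Then $\langle\psi(w),\psi(w')\rangle=g(w\cdot w')$. Define
$$\bar g=\mathbb E\,g(w_1\cdot w_2)\in[0,g(1)/d],\qquad\theta=\sum_ja_j\big(\psi(w_j)-\mathbb E\psi(w_j)\big),\qquad N=kd.$$
Subtracting the known mean from the labels does not change the information, so we take $\theta$ as the regression function. Throughout, $\xi$ is a standard Gaussian vector in the relevant space.

The first lemma is known for a single Hermite degree (Lesieur et al., 2017; Jagannath et al., 2020).

**Lemma A.1 (one neuron).** *Uniformly for $\lambda$ in compact subsets of $[0,\infty)$,*
$$f_d(\lambda):=\frac2d\,\mathbb I\big(w;\sqrt{\lambda d}\,\psi(w)+\xi\big)\to f(\lambda).$$

*Proof.* Apply Theorem 3.2 to the signal $w$, with scale $d$, $\rho=1$, and $O_t=\sqrt{td}\,\psi(w)+\xi$. Let $R$ denote the overlap. By the I-MMSE identity, conditions 1 and 3 hold with $\iota_d=g(1)-\mathbb E\,g(R)$ and $H(M)=g(1)-g(1-M)$.

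Take $L_t(w')=\exp(\sqrt{td}\,\langle\psi(w'),O_t\rangle)$. Given $w$, the variable $\ln Z_{t,s}$ is an $O(\sqrt d)$-Lipschitz function of standard Gaussian noise. By rotation invariance, its conditional law does not depend on $w$. This gives condition 2.

Finally, write $w=G/\|G\|$ with $G\sim\mathcal N(0,I_d)$. Since $\mathbb E\|\sqrt d\,w-G\|^2=O(1)$, Lemma 3.1 gives
$$J_d(0,s)\to\ln(1+s)=\min_{0\le q<1}\{c(q)+s(1-q)\},$$
which is condition 4. Hence $f_d\to f$ pointwise. The convergence is locally uniform because each $f_d$ is $g(1)$-Lipschitz. ∎

The next lemma shows that a candidate neuron correlates with the whole network no better than with one member of a short list of single neurons.

**Lemma A.2 (interference).** *For $e\in[-1,1]^m$, let $S(w)=\sum_ie_i\big(g(w_i\cdot w)-\bar g\big)$. For every $\eta\in(0,1)$, there is a set $\mathcal U$ of unit vectors, determined by $w_1,\dots,w_m$ and of deterministically bounded size $e^{o(d)}$, such that*
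$$\mathbb E\sup_{\|w\|=1}\Big[S(w)-\max_{u\in\mathcal U}g(u\cdot w)\Big]\le K\eta+o(1).$$
*The bound is uniform in $e$, and $K$ depends only on $g$ and $p$.*

*Proof.* For a nonempty set $A$ of indices, let $P_A$ be the projection onto the span of $(w_i)_{i\in A}$, and let $\Gamma_A\ge1$ be the operator norm of their Gram matrix. Let $\mathcal U_A$ be an $\eta$-net of the unit sphere of this span, of size at most $(3/\eta)^{|A|}$.

We have $|w_i\cdot w|\le\|P_Aw\|$ for $i\in A$, and $\sum_{i\in A}(w_i\cdot w)^2\le\Gamma_A\|P_Aw\|^2$. Since $g$ has nonnegative coefficients and no terms of degree below two,
$$\sum_{i\in A}g(|w_i\cdot w|)\le\Gamma_A\,g(\|P_Aw\|)\le\max_{u\in\mathcal U_A}g(u\cdot w)+g'(1)\eta+g(1)(\Gamma_A-1).\tag{6}$$

If $p=2$, then $m=o(d)$, and we let $A$ contain all indices. In this case $m\bar g\to0$, and $\mathbb E\,\Gamma_A=1+O(\sqrt{m/d})$ by the standard singular value bound for independent spherical columns (Vershynin, 2012). The lemma follows from (6).

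Now let $p\ge3$. Write $g=g_1+g_2$, where $g_1(t)$ is $g$ evaluated at $t$ clipped to $[-\eta,\eta]$. Split $S=S_1+S_2$ accordingly, centering each summand.

*Large correlations.* We have $|g_2(t)|\le g(|t|)\mathbf 1_{|t|>\eta}$. The spherical tail bound $\mathbb P(|w_1\cdot w|>t)\le2e^{-dt^2/2}$ shows that the centering terms in $S_2$ sum to $o(1)$. It also shows that $|w_i\cdot w_j|\le d^{-1/4}$ for all $i\ne j$, except with probability at most $m^2e^{-\sqrt d/2}$. This exceptional event contributes $o(1)$, because $|S_2|\le Km$ and $m$ is polynomially bounded.

Outside that event, $\Gamma_A=1+o(1)$ uniformly over sets of size at most $r=\lceil2/\eta^2\rceil$. For large $d$, no unit vector $w$ can then have $r$ correlations $|w_i\cdot w|$ above $\eta$, since their squares would sum to more than two. Let $\mathcal U$ be the union of the $\mathcal U_A$ with $1\le|A|\le r$. Its size is polynomial in $d$, and (6) gives
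$$\mathbb E\sup_w\Big[S_2(w)-\max_{u\in\mathcal U}g(u\cdot w)\Big]\le g'(1)\eta+o(1).$$

*Small correlations.* It remains to show that $\mathbb E\sup_wS_1(w)\le K\eta$ for large $d$. Take unit vectors with $0<\|w-w'\|\le\delta$, and set
$$\zeta_i=\frac{e_i\big(g_1(w_i\cdot w)-g_1(w_i\cdot w')\big)}\delta,\qquad R_i^2=(w_i\cdot w)^2+(w_i\cdot w')^2+\frac{(w_i\cdot(w-w'))^2}{\|w-w'\|^2}.$$
Since $|g_1'(t)|\le g'(1)|t|^{p-1}\mathbf 1_{|t|\le\eta}$ almost everywhere and $p\ge3$,
$$|\zeta_i|\le g'(1)\min(R_i^p,\ \eta R_i^2).$$
The even moments of any unit projection of $\sqrt d\,w_i$ are at most those of a standard Gaussian. Hölder's inequality therefore gives $\mathbb E\,e^{dR_i^2/12}\le\sqrt2$. With $\tau=d/(24g'(1)\eta)$, we obtain
$$\ln\mathbb E\,e^{\tau(\zeta_i-\mathbb E\zeta_i)}\le\tfrac12\tau^2\,\mathbb E\big[\zeta_i^2e^{\tau|\zeta_i|}\big]\le K\tau^2\,\mathbb E\big[R_i^{2p}e^{dR_i^2/24}\big]\le K\tau^2d^{-p}.$$
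Summing over $i$ and using $m=o(d^{p-1})$, we find that for large $d$,
$$\ln\mathbb E\exp\big(\tau(S_1(w)-S_1(w'))/\delta\big)\le d.$$
The expected maximum of $Q$ such increments is thus at most $\delta(\ln Q+d)/\tau$.

Now chain from a fixed point, where $S_1$ has mean zero, through nets of mesh $2^{-j}$. Level $j\ge1$ has at most $e^{Kjd}$ links, each of length at most $K2^{-j}$. Since $S_1$ is continuous,
$$\mathbb E\sup_wS_1(w)\le K\sum_{j\ge1}2^{-j}\,\frac{jd}\tau\le K\eta.\qquad∎$$

**Lemma A.3 (neurons decouple).** *For all $s\ge0$,*
$$\frac2N\,\mathbb I\big(\theta;\sqrt{sN}\,\theta+\xi\big)\to\int\frac{f(sb)}b\,\nu(db)=\inf_q\{C(q)+sM(q)\}.$$

*Proof.* The equality follows by minimizing separately for each $b$. The smallest minimizer is nondecreasing in $b$, so it defines a profile.

Let $Y=\sqrt{sN}\theta+\xi$, and order the neurons so that $|a_1|\ge|a_2|\ge\cdots$. We claim that, uniformly in $j$,
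$$\mathbb I(w_j;Y\mid w_1,\dots,w_{j-1})=\tfrac d2f_d(sb_j)+o(d).\tag{7}$$
The lemma then follows from the chain rule, Lemma A.1, and the identity $k^{-1}\sum_jf(sb_j)=\int b^{-1}f(sb)\,\nu_d(db)$.

Because the neurons are independent, conditioning on all the other neurons can only increase the left side of (7). This gives the upper bound.

For the lower bound, let $\lambda=sb_j$. Set $e_i=0$ for $i<j$ and $e_i=a_i/a_j$ for $i\ge j$. After subtracting the known neurons and changing sign if necessary, the observation is
$$Y'=\sqrt{\lambda d}\sum_ie_i\big(\psi(w_i)-\mathbb E\psi(w_i)\big)+\xi .$$
Write $dw$ for the uniform probability measure on the sphere. For a unit vector $u$, let
$$Z(u)=\int\exp\Big(\lambda d\,g(u\cdot w)+\sqrt{\lambda d}\,\langle\psi(w),\xi\rangle\Big)dw .$$
Bayes' rule for a single neuron and rotation invariance give $\frac d2f_d(\lambda)=\lambda d\,g(1)-\mathbb E\ln Z(u)$ for every $u$. Hence
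$$\begin{aligned}
\mathbb I(w_j;Y')&\overset{(a)}\ge\lambda d\,(g(1)-\bar g)-\mathbb E\ln\int e^{\lambda d\,S(w)+\sqrt{\lambda d}\langle\psi(w),\xi\rangle}dw\\
&\overset{(b)}\ge\lambda d\,g(1)-\mathbb E\ln\sum_{u\in\mathcal U}Z(u)-K\lambda\eta d-o(d)\\
&\overset{(c)}\ge\tfrac d2f_d(\lambda)-K\lambda\eta d-o(d).
\end{aligned}$$
Step $(a)$ is the Donsker–Varadhan inequality for the posterior of $w_j$, with test function $w\mapsto\sqrt{\lambda d}\langle\psi(w),Y'\rangle$. Step $(b)$ is Lemma A.2. For $(c)$, note that $\mathcal U$ is independent of $\xi$, and each $\ln Z(u)$ is $\sqrt{\lambda d\,g(1)}$-Lipschitz in $\xi$. By Gaussian concentration, summing over $\mathcal U$ raises the expected logarithm by at most
$$\ln|\mathcal U|+\sqrt{2\lambda d\,g(1)\ln|\mathcal U|}=o(d).$$
Since $\lambda$ is bounded and $\eta$ is arbitrary, (7) follows. ∎

### A.3 Learning a Reduced Network

We verify the remaining conditions of Theorem 3.2. Let $\mathcal O$ consist of $Y_s$ and $O(N)$ samples $y_i=\theta(x_i)+\sqrt{\Delta_i}\,z_i$. Each $\Delta_i$ equals one of two fixed positive numbers $\Delta,\Delta'$. The second noise level will be needed to identify the prediction error.

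Given $x$, the variable $\theta(x)$ is a sum of independent centered terms, so $\mathbb E\,\theta(x)^4\le K$. Moreover,
$$\|\theta\|^2=\sum_{i,j}a_ia_j\big(g(w_i\cdot w_j)-\bar g\big)\to\rho:=|\nu|\,g(1)\quad\text{in }L^2.\tag{8}$$
Indeed, the diagonal is deterministic, and the terms indexed by $i<j$ are centered and uncorrelated, with variances $a_i^2a_j^2\,o(1)$.

**Lemma A.4 (concentration).** *Let $Z$ be the posterior normalizer given $\mathcal O$, with sample likelihood $\prod_i e^{-(y_i-\theta'(x_i))^2/(2\Delta_i)}$. Then $\operatorname{Var}(\ln Z)=O(N+N^2/d)$.*

*Proof.* We use the Efron–Stein inequality over the independent variables $B_{sN}$, $(x_i,z_i)$ and $w_j$. Let $\hat\theta=\mathbb E[\theta\mid\mathcal O]$.

By the Gaussian Poincaré inequality, $B_{sN}$ contributes at most $sN\,\mathbb E\|\hat\theta\|^2=O(N)$.

Let $Z^{(i)}$ be the normalizer without sample $i$, and let $\mathbb E^{(i)}$ average $\theta'$ over the corresponding posterior. Jensen's inequality gives
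$$0\le\ln Z^{(i)}-\ln Z\le\frac{\mathbb E^{(i)}(y_i-\theta'(x_i))^2}{2\Delta_i}.$$
Unconditionally, $\theta'$ has the prior law and is independent of $x_i$. The right side thus has bounded second moment, and the samples contribute $O(N)$ in total.

Finally, let $r_i=y_i-\hat\theta(x_i)$. The derivative of $\ln Z$ in $w_j$ along a unit tangent vector $v$ is
$$a_j\Big[sN\langle\hat\theta,\partial_v\psi(w_j)\rangle-\sum_i\Delta_i^{-1}r_i\,\sigma'(w_j\cdot x_i)\,(x_i\cdot v)\Big].$$
Here $\|\partial_v\psi(w_j)\|^2=g'(1)$. If $X$ is the matrix of inputs, then
$$\mathbb E\|\nabla_{w_j}\ln Z\|^2\le Ka_j^2\Big(N^2+\mathbb E\Big[\|X\|_{\rm op}^2\sum_ir_i^2\,\sigma'(w_j\cdot x_i)^2\Big]\Big)\le Ka_j^2N^2 .$$
The last step uses Hölder's inequality and $\mathbb E\|X\|_{\rm op}^4=O(N^2)$. It also uses that all moments of $\sigma'(w_j\cdot x_i)$ and of $r_i=\sqrt{\Delta_i}\,\mathbb E[z_i\mid\mathcal O]$ are bounded. The Poincaré constant of the sphere is $1/(d-1)$, so the neurons contribute $O(N^2/d)$. ∎

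**Lemma A.5 (information in one sample).** *Suppose that, along a subsequence, the overlap given $\mathcal O$ converges in probability to $\rho-M\in[0,\rho]$. For a fresh sample $(x,y)$ with noise variance $\Delta_0>0$, along that subsequence,*
$$2\,\mathbb I(\theta;y\mid x,\mathcal O)\to\ln(1+M/\Delta_0).$$

*Proof.* By (8), the overlap is uniformly integrable. Hence $\mathbb E\|\theta-\hat\theta\|^2\to M$, and the argument for (1) gives the upper bound.

For the lower bound, we first show that posterior draws make jointly Gaussian predictions. The degree-$\ell$ component of $\theta$ is $\mu_\ell T_\ell$, where
$$T_\ell(x)=\sum_ja_j\big(h_\ell(w_j\cdot x)-\mathbb E_wh_\ell(w\cdot x)\big).$$
Expanding the fourth power conditionally on $x$ gives
$$\mathbb E\,T_\ell(x)^4\le3\Big(\sum_ja_j^2\Big)^2\,\mathbb E\big[h_\ell(w_1\cdot x)^2h_\ell(w_2\cdot x)^2\big]+K\sum_ja_j^4\ \to\ 3|\nu|^2 .$$
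The limit holds because $w_1\cdot w_2\to0$ in probability and $\sum_ja_j^4=O(1/k)$. On the other hand, $\mathbb E\|T_\ell\|^4\ge(\mathbb E\|T_\ell\|^2)^2\to|\nu|^2$. Given the neurons, the fourth cumulant of $T_\ell(x)$ is nonnegative. It therefore tends to zero in $L^1$.

Let $\theta^0=\theta$, and let $\theta^1,\theta^2,\dots$ be independent posterior draws. Together these are conditionally i.i.d. given $\mathcal O$, and each has the prior law. For fixed $r$, the Gram matrix of $\theta^0,\dots,\theta^r$ converges in probability, with diagonal entries $\rho$ and off-diagonal entries $\rho-M$.

Pass to a subsequence on which this convergence and that of the cumulants hold almost surely. For each realization, the covariances of the chaos components are bounded, so they converge along further subsequences. The fourth moment theorem applies along each of these. Summing the components always gives the same limit, so
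$$\big(\theta^i(x)\big)_{0\le i\le r}\ \Rightarrow\ \big(\sqrt{\rho-M}\,G+\sqrt M\,G_i\big)_{0\le i\le r},\tag{9}$$
where $G,G_0,G_1,\dots$ are independent standard Gaussians.

Let $\phi_v$ be the density of $\mathcal N(0,v)$, and let $P$ be the posterior predictive density evaluated at the realized label $y$. Then $0<P\le\phi_{\Delta_0}(0)$, and
$$\mathbb EP^r=\mathbb E\prod_{i=1}^r\phi_{\Delta_0}\big(\theta^0(x)+\sqrt{\Delta_0}\,z-\theta^i(x)\big).$$
By (9), these moments converge to those of $\phi_{\Delta_0+M}(\sqrt M\,G_0+\sqrt{\Delta_0}\,z)$. Since $P$ is bounded, it converges in law to this variable. Fatou's lemma gives
$$\liminf\mathbb E[-\ln P]\ge\tfrac12\ln\big(2\pi e(\Delta_0+M)\big).$$
Subtracting the noise entropy $\frac12\ln(2\pi e\Delta_0)$ completes the proof. ∎

### A.4 The Learning Curve

We return to general networks. Let $\bar F=F-\mathbb EF$. Independence of the neurons gives $\mathbb E\bar F(x)^4\le K$.

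**Lemma A.6 (two noise levels).** *Assume (A1) and (A2). Let $D$ contain $\lfloor\alpha N\rfloor$ samples with noise variance $\Delta$ and $\lfloor\alpha'N\rfloor$ samples with noise variance $\Delta'$, where $\alpha,\alpha'\ge0$. Then*
$$\frac2N\,\mathbb I(F;D)\to\inf_q\left\{C(q)+\alpha\ln\left(1+\frac{M(q)}\Delta\right)+\alpha'\ln\left(1+\frac{M(q)}{\Delta'}\right)\right\}.$$

*Proof.* First consider a reduced network. Apply Theorem 3.2 with $O_t$ equal to the first $\lfloor tN\rfloor$ samples at noise $\Delta$. Let $\iota_d$ be twice the conditional information in the next sample, which is at most $\mathbb E\|\theta\|^2/\Delta$. The chain rule gives condition 1. Lemmas A.4, A.5 and A.3 give conditions 2, 3 and 4, with $H(M)=\ln(1+M/\Delta)$.

Now apply the theorem again. This time, $O_t$ contains all $\lfloor\alpha N\rfloor$ samples at noise $\Delta$ and $\lfloor tN\rfloor$ samples at noise $\Delta'$. The first application supplies condition 4. Setting $t=\alpha'$ and $s=0$ proves the lemma for reduced networks.

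For a general network, form a reduced surrogate by keeping the degrees $p,\dots,L$ and the neurons with $ka_j^2\in[\eta,1/\eta]$. Choose $\eta$ so that neither endpoint is an atom of $\nu$, and set
$$\epsilon=\sum_{\ell>L}\mu_\ell^2+g(1)\,\nu\big([\eta,1/\eta]^c\big).$$
Condition on the inputs and apply Lemma 3.1 to $A=(\bar F(x_i)/\sqrt{\Delta_i})_i$, with $\tilde A$ given by the centered surrogate.

Let $U$ be the contribution of the degrees below $p$. By (A2), it lies in a subspace of dimension at most
$$\sum_{1\le\ell<p,\ \mu_\ell\neq0}d^\ell=o(N).$$
After averaging over the inputs, $\mathbb E\|U\|^2=O(N)$, and the remainder satisfies $\mathbb E\|V\|^2\le KN(\epsilon+o(1))$. Here $K$ does not depend on $L$ or $\eta$. By Jensen's inequality, the normalized informations of the network and the surrogate differ by at most $K(\delta+\epsilon/\delta)+o(1)$ for $\delta\le1/4$.

Their variational formulas differ by at most $K\epsilon$. Indeed, truncation can only decrease $C$ and $M$. Conversely, extending a truncated profile by zero preserves $C$ and increases $M$ by at most $\epsilon$. Letting $L\to\infty$ and $\eta\to0$, and then $\delta\to0$, proves the lemma. ∎

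**Proof of Theorem 4.1.** The objective in (2) is continuous in $u$ and diverges at zero and infinity. Its minimizer, together with the smallest single-neuron minimizers, gives a minimizing profile. The limit of $I_n$ is Lemma A.6 with $\alpha'=0$.

Each minimizing profile defines an affine function that touches $\Phi$ from above. At a point of differentiability, all minimizers therefore have the same distortion $\mathcal E(\alpha)$, with
$$\Phi'(\alpha)=\ln\big(1+\mathcal E(\alpha)/\Delta\big).$$
Fix such an $\alpha$. Concavity of $I_n$ in $n$ gives $2(I_{n+1}-I_n)\to\Phi'(\alpha)$. By (1), $\liminf\mathcal E_n\ge\mathcal E(\alpha)$.

For the upper bound, take a point of differentiability $\alpha_0\in(0,\alpha)$ and a variance $\Delta'>\Delta$. Form $D$ from $D_n$ by keeping $\lfloor\alpha_0N\rfloor$ samples unchanged, raising the noise variance of another $\lfloor(\alpha-\alpha_0)N\rfloor$ samples to $\Delta'$, and discarding any that remain. Let $(x,y')$ be a fresh sample at noise $\Delta'$, and let $\iota=2\,\mathbb I(F;y'\mid x,D)$.

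The information increments decrease, so $\iota$ is at most twice the average increment over the noisier samples in $D$. We bound that average by Lemma A.6, inserting a minimizer for $\Phi(\alpha_0)$. This gives
$$\limsup\iota\le\ln\big(1+\mathcal E(\alpha_0)/\Delta'\big)\le\mathcal E(\alpha_0)/\Delta'.\tag{10}$$
Write $A=\bar F(x)$, $A_0=\mathbb E[A\mid x,D]$ and $A_1=\mathbb E[A\mid x,D,y']$. For every $B>0$,
$$\mathcal E_n\overset{(a)}\le\mathbb E(A-A_0)^2=\mathbb E(A-A_1)^2+\mathbb E(A_1-A_0)^2\overset{(b)}\le\Delta'\iota+\Big(B\sqrt\iota+\frac KB\Big)^2 .$$
Step $(a)$ holds because $D$ is a degraded version of $D_n$. In $(b)$, the first term is bounded by the I-MMSE identity and monotonicity of the minimum mean squared error. For the second term, clip $A$ to $[-B,B]$. Pinsker's inequality bounds the change in the conditional mean of the clipped variable by $B\sqrt\iota$ in $L^2$. The remainder has $L^2$ norm at most $(\mathbb EA^4)^{1/2}/B$.

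Taking $B=(\Delta')^{1/4}$ and using (10) gives
$$\limsup\mathcal E_n\le\mathcal E(\alpha_0)+K/\sqrt{\Delta'},$$
where $K$ does not depend on $\Delta'$. Let $\Delta'\to\infty$, and then let $\alpha_0\uparrow\alpha$. Since $\Phi$ is concave and differentiable at $\alpha$, we have $\mathcal E(\alpha_0)\to\mathcal E(\alpha)$. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 4.2.** The numerator in the definition of $\alpha_c$ is at least $q^2/2$. The denominator is positive and at most $g(1)q^p/\Delta$. Hence $0<\alpha_c<\infty$.

For $\alpha\le\alpha_c$, the choice $q=0$ is optimal, so $\Phi(\alpha)=\alpha\ln(1+g(1)/\Delta)$. Theorem 4.1 gives the first limit.

If $p\ge3$, the ratio diverges at both endpoints, so its infimum is attained at some $q_c\in(0,1)$. Then $q_c$ is a minimizer for $\Phi(\alpha_c)$. By concavity, $\mathcal E(\alpha)\le g(1)-g(q_c)$ at every point of differentiability above $\alpha_c$. Monotonicity of $\mathcal E_n$ in $n$ extends the bound to all $\alpha>\alpha_c$. ∎

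**Proof of Corollary 4.3.** The proof of Theorem 4.1 uses only Lemma A.6 and the bound $\mathbb E\bar F(x)^4\le K$. The moment bound follows from independence of the neurons in the first setting, and of the signs in the second. It remains to extend Lemma A.6.

*Gaussian weights.* Replace each $w_j$ by $w_j/\|w_j\|$. The mean squared change in $\bar F(x)$ is at most $K\,\mathbb E(\|w_1\|-1)^2\to0$. By Lemma 3.1, the information changes by $o(N)$.

*Unknown output weights.* Order the output weights $a$ by decreasing magnitude, and let $W=(w_j)_j$. Then
$$\mathbb I(F;D)=\mathbb I(a;D)+\mathbb I(W;D\mid a).$$
For the second term, apply Lemma A.6 conditionally on $a$, along subsequences on which $\nu_d\to\nu$ almost surely. The conditional information is at most $KN\sum_ja_j^2$, so uniform integrability gives the desired limit.

The first term is at most $\mathbb I(a;D\mid W)$, since $a$ and $W$ are independent. Fix $R>0$. Given $W$ and the inputs, the output of the first $\lfloor Rk\rfloor$ neurons lies in a subspace of dimension $o(N)$. Every remaining neuron satisfies $ka_j^2\le R^{-1}\sum_ia_i^2$. Because the signs are independent, the expected energy of the remaining output is at most
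$$KN\,\mathbb E\sum_{j>Rk}a_j^2\le KN\big(\nu((0,2/R])+o(1)\big).$$
Apply Lemma 3.1 with $\tilde A=0$, and let $R\to\infty$ and then $\delta\to0$. This shows that $\mathbb I(a;D)=o(N)$. ∎

Finally, we check the Dirichlet process example. Write $\pi_j=u_j/\sum_iu_i$, where the $u_j$ form a Poisson process with intensity $ke^{-u}du/u$. The mean and variance formulas for Poisson sums show that, in probability, $k^{-1}\sum_ju_j\to1$ and $k^{-1}\sum_ju_j^2\delta_{u_j}$ converges weakly to $ue^{-u}du$. This identifies $\nu$. The moment condition follows from the Ewens sampling formula:
$$\mathbb E\Big(\sum_ja_j^2\Big)^2=\frac{(k+1)(k+6)}{(k+2)(k+3)}\le2 .$$
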